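# The Price of Block Selection in Image Noise Level Estimation by Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Principal component analysis estimates the noise variance from $N$ image blocks with error $O(N^{-1/2})$ if all noise-free blocks lie in a proper subspace. When they do not, blocks of large variance are discarded. We ask how accurate an estimate can be if the premise of this selection is exactly true: a fraction $p$ of the blocks have contrast at most $a$, and all blocks with contrast below $b$ lie in an unknown subspace of dimension and codimension at least two. For a fixed block size and white Gaussian noise of variance at most one, we construct a weighted PCA estimator whose error is, up to powers of $\ln N$, at most
$$\exp\Big(-\int_0^{\gamma}\sqrt{(\ln N-\pi^2t^2/4)_+}\,dt\Big),\qquad \gamma=\sqrt{b^2-a^2}.$$
If $p$ is below the reciprocal of the number of pixels in a block, this is minimax optimal, and the rate $N^{-1/2}$ returns at the sharp threshold $\gamma=(2/\pi)\sqrt{\ln N}$. For larger $p$, the lower bound holds with $\gamma$ multiplied by a constant. The original selection rule is inconsistent however large $\gamma$ is.

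**Index Terms**—Additive white noise, block selection, minimax estimation, principal component analysis.

## I. INTRODUCTION

Denoising algorithms usually need the noise level, which often has to be inferred from the noisy image itself. Pyatykh, Hesser, and Zheng [1] estimate it by the smallest eigenvalue of the covariance matrix of image blocks. Their error bound $O(N^{-1/2})$ requires that *all* noise-free blocks lie in a proper subspace. Their algorithm is meant for images in which only some do. It removes the blocks of largest variance, since these tend to be farthest from the subspace.

An example in [1] shows that this tendency can fail. We consider the opposite situation. *If variance separates the suitable noise-free blocks from the others perfectly, how well can the noise level be estimated?* The difficulty is that only the variances of the noisy blocks are observed.

Earlier work falls into three groups.

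1) *Block PCA.* Other selection rules [2], corrections for the spread of sample eigenvalues [3], and extensions to signal-dependent noise [4] have been developed. These works do not give minimax rates.
2) *Unknown signal distribution.* Logarithmic minimax rates hold under conditions on the characteristic function of the signal [5], [6]. Closest to our problem is the scalar model in which a fixed majority of the signals share one value and the rest are arbitrary. There the optimal error has order $1/\ln N$ [7], [8].
3) *Known signal distribution.* Minimax rates for a single high-dimensional observation were recently found in [9].

To our knowledge, the range between the rate $1/\ln N$ of [7], [8] and the rate $N^{-1/2}$ of [1] has not been described. For a fixed block size, and under Assumption A below, we show the following.

1) With a fixed gap between the two kinds of blocks, the optimal error is $\exp(-\Theta(\sqrt{\ln N}))$.
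2) If the guaranteed fraction of low-contrast blocks is below $1/M$, where $M$ is the number of pixels in a block, we find the optimal error for every gap, up to powers of $\ln N$. Its exponent is an area under a semicircle.
3) The algorithm of [1] is inconsistent for every gap.

Section II gives the model, the theorems, and the estimator. Section III treats the original selection rule. Sections IV and V contain the discussion and the conclusion. The theorems are proved in the Appendix.

## II. METHOD

### A. Idea of the Method

Take a scalar signal $x$ observed as $y=x+Z$, where $Z\sim\mathcal N(0,1)$. A selection rule gives $y$ an even weight $W(y)\ge0$. The signal then receives the effective weight
$$\mathbf E\,W(x+Z)=e^{-x^2/2}\,\mathbf E\big(W(Z)\cosh xZ\big)\ge e^{-x^2/2}\,\mathbf E\,W(Z).$$
So selection cannot suppress $|x|=b$ relative to $x=0$ by more than the factor $e^{b^2/2}$, whatever the sample size.

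Signed weights avoid this limit. The weight $e^{B^2/2}\cos By$ has effective weight $\cos Bx$, and its average over $N$ samples fluctuates by $e^{B^2/2}/\sqrt N$. Frequencies up to $B=\sqrt{\ln N}$ are therefore usable. The function $\cos(B\sqrt{x^2-b^2})$, familiar from window design (compare [10]), contains only these frequencies. It is bounded by one for $|x|\ge b$ and equals $\cosh(B\sqrt{b^2-a^2})$ at $x=a$.

This suggests the right rate for a fixed gap. For gaps of order $\sqrt{\ln N}$, a different weight is needed. We must also handle the unknown noise level and subspace.

### B. Image Block Model

Let $\mathbf y=\mathbf x+\mathbf n$, where $\mathbf x$ is a deterministic $S_1\times S_2$ image and the pixels of $\mathbf n$ are independent $\mathcal N(0,\sigma^2)$. We assume that an upper bound for $\sigma$ is known, and choose units so that $\sigma\le1$.

Let $\mathbf x_i,\mathbf y_i$, $i=1,\dots,N$, be all overlapping blocks of size $M_1\times M_2$, where $M_1,M_2\ge2$. Put $M=M_1M_2$ and $d=M-1$. Subtracting from each block its own mean gives $\bar{\mathbf x}_i,\bar{\mathbf y}_i$, which we regard as vectors in $\mathbb R^d$. We call the Euclidean norm $|\bar{\mathbf x}_i|$ the *contrast* of the block. Its square is $d$ times the sample variance used in [1].

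Fix $2\le m\le M-2$, $0<p<1$, and $a>0$. Let $b>a$, where $b$ may depend on $N$.

**Assumption A:**

1) At least $pN$ noise-free blocks have contrast at most $a$.
2) Some subspace $V\subset\mathbb R^M$ of dimension $M-m$ contains every noise-free block of contrast less than $b$.

The remaining blocks and the positions of all blocks are unrestricted. For $b=\infty$, part 2) is Assumption 1 of [1]. The minimax error is
$$R=\inf_{\hat\sigma^2}\ \sup_{\mathbf x,\,\sigma}\ \mathbf E|\hat\sigma^2-\sigma^2|,$$
where $\hat\sigma^2$ is any function of $\mathbf y$, the image $\mathbf x$ satisfies Assumption A, and $\sigma\le1$.

Throughout, $\min(S_1,S_2)$ is sufficiently large. The positive constants $c,C$ may change from line to line and may depend on $M_1,M_2,m,p,a$, but not on $N$ or $b$.

### C. Optimal Accuracy

Put
$$L=\ln N,\qquad \gamma=\sqrt{b^2-a^2},\qquad \gamma_c=\frac2\pi\sqrt L,\qquad \Psi(\gamma)=\int_0^\gamma\sqrt{(L-\pi^2t^2/4)_+}\,dt .$$

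**Theorem 1:** There is $\rho\ge1$, depending only on $p,M_1,M_2$, such that for all $b>a$
$$L^{-C}e^{-\Psi(\rho\gamma)}\le R\le L^{C}e^{-\Psi(\gamma)}. \tag{1}$$
If $p<1/M$, one can take $\rho=1$. The upper bound is attained by an estimator that uses $p$ and $a$, but not $b$.

**Theorem 2:** If $\gamma^2\ge(1+\vartheta)\gamma_c^2$ for a fixed $\vartheta>0$, then $c/\sqrt N\le R\le C_\vartheta/\sqrt N$.

For fixed $\gamma$, we have $\Psi(\gamma)=\gamma\sqrt L+o(1)$. For $\gamma=\gamma_c\sin\theta$ with $0\le\theta\le\pi/2$,
$$e^{-\Psi(\gamma)}=N^{-(\theta+\sin\theta\cos\theta)/\pi}. \tag{2}$$
For example, half the critical gap gives $N^{-0.304\ldots}$. The exponent in (2) is below $1/2$ for every $\theta<\pi/2$. Hence, for $p<1/M$, the constant $2/\pi$ in the threshold cannot be reduced.

Both bounds in (1) come from the function
$$F_\gamma(w)=\frac{Lw}2+\frac{\pi\gamma^2}4\cot\frac{\pi w}2,\qquad\text{for which}\qquad \min_{0<w\le1}F_\gamma(w)=\Psi(\gamma). \tag{3}$$
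Indeed, differentiation shows that the minimum is at $w=2\theta/\pi$ if $\gamma<\gamma_c$, and at $w=1$ otherwise.

### D. Weighted Principal Component Analysis

We choose a nonnegative weight for the *noise-free* blocks, written as a mixture of Gaussians with complex rates:
$$\varphi(x)=\int e^{-\tau|x|^2/2}\,\mu(d\tau),\qquad x\in\mathbb R^d. \tag{4}$$
For a trial variance $s\in[0,1]$, let
$$G_{s,\tau}(y)=(1-s\tau)^{-d/2-2}\big(yy^{\mathrm T}-s(1-s\tau)I\big)\exp\Big(-\frac{\tau|y|^2}{2(1-s\tau)}\Big),$$
$$A(s)=\frac1N\sum_{i=1}^N\operatorname{Re}\int G_{s,\tau}(\bar{\mathbf y}_i)\,\mu(d\tau).$$
At $s=\sigma^2$, the matrix $A(s)$ is unbiased for $N^{-1}\sum_i\varphi(\bar{\mathbf x}_i)\bar{\mathbf x}_i\bar{\mathbf x}_i^{\mathrm T}$. This matrix is almost singular if $\varphi$ is small for $|x|\ge b$. For $s<\sigma^2$, some noise remains and keeps all eigenvalues away from zero. The estimate is
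$$\hat\sigma^2=\min_{0\le s\le1}\Big\{s+\frac{[\lambda_{\min}(A(s))]_+}{\kappa}\Big\},\qquad \kappa=p\,\mathbf E\big(Z_1^2\mathbf 1_{|Z|\le h}\big), \tag{5}$$
where $Z\sim\mathcal N(0,I_d)$ and $h\in(0,1]$ is a parameter. With $\varphi\equiv1$ and $\kappa$ replaced by $1$, formula (5) returns the smallest eigenvalue of $N^{-1}\sum_i\bar{\mathbf y}_i\bar{\mathbf y}_i^{\mathrm T}$, truncated at one.

For Theorem 1, we use
$$\varphi(x)\propto\int_0^{a^2}\psi(|x|^2-t)^2\,dt,\qquad 
\psi(r)=\frac1{2\pi i}\int_{\operatorname{Re}w=w_0}\exp\Big(\frac{F_\gamma(w)}2-\frac r{4w}+w^2\Big)dw. \tag{6}$$
The factor $e^{w^2}$ makes the integral converge. The function $\psi$ is real for real $r$, and by Cauchy's theorem it does not depend on $w_0\in(0,2)$.

Removing a trial amount of noise until a moment matrix becomes singular is an idea of Lindsay [11]. Superpositions of Gaussians are an established way to build extremal functions [12].

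## III. COMPARISON WITH THE ORIGINAL SELECTION

Let $B(u)$ be the fraction $u$ of the noisy blocks with the smallest variances, and let $\lambda(u)$ be the smallest eigenvalue of their sample covariance matrix. The algorithm of [1] always returns $\lambda(u)$ for some $u\in\{1,0.95,\dots,0.1\}$. No rule for choosing among these values is consistent.

**Proposition 1:** Let $U\subset(0,1]$ be finite. For any $b>a$, there are images satisfying Assumption A such that, for $\sigma=1$, we have $\min_{u\in U}|\lambda(u)-1|\ge c_U>0$ with probability tending to one.

*Proof:* Choose $u_0\in(p,1)\setminus U$. Let the leftmost fraction $u_0$ of the columns be zero. Fill the rest with independent $\mathcal N(0,\Lambda^2)$ values. If $\Lambda\to\infty$ fast enough, then with probability tending to one, every nonzero block has contrast at least $b$ and a larger noisy variance than every zero block. Assumption A then holds.

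For $u<u_0$, the set $B(u)$ consists of pure noise blocks. The law of large numbers applies because the dependence between blocks has finite range. The variance of $B(u)$ along a zero-mean unit vector thus tends to $\mathbf E(\chi_d^2\mid\chi^2_d\le Q)/d<1$, where $Q$ is the $(u/u_0)$-quantile of $\chi_d^2$.

For $u>u_0$ and small $c$, the set $B(u)$ contains all fully textured blocks whose noisy variance is at most $c\Lambda^2$. These form a positive fraction of all blocks, and their covariance matrix divided by $\Lambda^2$ has a positive definite limit. The scatter matrix of a set dominates that of any subset, so $\lambda(u)\to\infty$.

Fixing typical realizations of the texture gives deterministic images. ∎

## IV. DISCUSSION

The images in our lower bound are made of linear ramps. A small share of the steep ramps carry a faint texture, which imitates a change of the noise level on all the others. Gentle ramps are admissible because $V$ may contain nonconstant blocks. The construction therefore uses the feature that distinguishes [1] from methods based on homogeneous areas.

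For $p\ge1/M$, the bounds in (1) differ by the factor $\rho$ in the gap, and we do not know the exact constant. For $5\times5$ blocks, the sharp result thus covers $p<0.04$. This restriction is caused only by overlap. Suppose instead that the data are $N$ blocks with independent noise, as in the variance calculations of [1]. Then the same proof, with one block per cell in Appendix B, gives $\rho=1$ for every $p<1$.

The results are asymptotic. The powers of $\ln N$ in our upper bound grow with $M$ and have not been optimized. We report no experiments and claim no improvement at usual image sizes.

## V. CONCLUSION

Even when block variance identifies the suitable noise-free blocks perfectly, the rate $N^{-1/2}$ requires a contrast gap of order $\sqrt{\ln N}$. A fixed gap gives the error $\exp(-\Theta(\sqrt{\ln N}))$. For $p<1/M$, formula (2) describes the whole transition up to logarithmic factors, and PCA with signed weights attains it.

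## APPENDIX A: PROOF OF THE UPPER BOUNDS

For $0<\delta\le1$, let $D_\delta=\{\tau\ne0:\operatorname{Re}(1/\tau)\ge1+\delta\}$. This is a disc with one boundary point removed, so it is convex. For a complex measure $\mu$ on $D_\delta$, put $\|\mu\|_*=\int(\operatorname{Re}\tau)^{-2}|\mu|(d\tau)$.

**Lemma 1:** Suppose that $\|\mu\|_*<\infty$ and that (4) satisfies $\varphi\ge0$ everywhere, $\varphi\ge1$ for $|x|\le a+h$, and $|x|^2\varphi(x)\le\beta$ for $|x|\ge b$. Put $\eta=\sup_{0\le s\le1}\|A(s)-\mathbf EA(s)\|$. Under Assumption A,
$$-\eta/\kappa\le\hat\sigma^2-\sigma^2\le(\beta+\eta)/\kappa, \tag{7}$$
and the left inequality needs only part 1). Moreover, $\kappa\ge ch^{d+2}$. With $H=C\delta^{-C}\|\mu\|_*$,
$$\mathbf E\eta\le CH/\sqrt N,\qquad \mathbf P(\eta>LH/\sqrt N)\le CN^{-2}. \tag{8}$$

*Proof:* For $\tau\in D_\delta$, we have $\operatorname{Re}\tau\ge(1+\delta)|\tau|^2$. Hence, for $s\in[0,1]$,
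$$\delta/2\le|1-s\tau|\le1,\qquad \operatorname{Re}\frac{\tau}{1-s\tau}=\frac{\operatorname{Re}\tau-s|\tau|^2}{|1-s\tau|^2}\ge\frac\delta2\operatorname{Re}\tau .$$
So $G_{s,\tau}(y)$ and $\partial_sG_{s,\tau}(y)$ are bounded by $C\delta^{-C}(\operatorname{Re}\tau)^{-2}$, uniformly in $y$. Thus $A(s)$ and $A'(s)$ are averages of $N$ terms bounded by $H$.

The blocks split into $M$ classes of pairwise disjoint blocks, and the terms within a class are independent. The first bound in (8) follows from the variances of these sums and from
$$\eta\le\|A(0)-\mathbf EA(0)\|+\int_0^1\|A'(s)-\mathbf EA'(s)\|\,ds.$$
The second follows from Hoeffding's inequality, applied to each class and matrix entry at $N$ equally spaced values of $s$, and from the bound on $A'$.

Completing the square in the Gaussian integral gives
$$\mathbf E\,G_{s,\tau}(x+\sqrt tZ)=G_{s-t,\tau}(x),\qquad t\ge0.$$
Let $s\le\sigma^2$ and $t=\sigma^2-s$. Applying this identity twice yields, for every unit vector $v$,
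$$v^{\mathrm T}\mathbf EA(s)v=\frac1N\sum_i\mathbf E\Big(\varphi(\bar{\mathbf x}_i+\sqrt tZ)\,\big(v^{\mathrm T}(\bar{\mathbf x}_i+\sqrt tZ)\big)^2\Big). \tag{9}$$
Keep only the blocks of contrast at most $a$ and the event $|Z|\le h$. There $\varphi\ge1$, and after replacing $\varphi$ by $1$, the cross term vanishes by symmetry. Therefore $\lambda_{\min}(\mathbf EA(s))\ge\kappa(\sigma^2-s)$. The expression minimized in (5) is thus at least $\sigma^2-\eta/\kappa$ for $s\le\sigma^2$. The same is trivially true for $s>\sigma^2$.

Since $m\ge2$, there is a unit vector $v$ orthogonal to $V$ and to the constant block. For this $v$ and $t=0$, only blocks of contrast at least $b$ contribute to (9). Hence $\lambda_{\min}(\mathbf EA(\sigma^2))\le\beta$. Taking $s=\sigma^2$ in (5) completes (7). The bound on $\kappa$ follows from its definition. ∎

**Lemma 2:** Let $\gamma=\gamma_c\sin\theta$ with $0<\theta<\pi/2$, and suppose that $\Omega=L\sin\theta\cos^3\theta\ge60\ln L$. Then $\psi$ in (6) satisfies
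$$|\psi(r)|\le C\min\{1,L/(r-\gamma^2)\}\quad(r\ge\gamma^2), \tag{10}$$
$$\psi(r)\ge c\,e^{\Psi(\gamma)/2}/L\quad(|r|\le L^{-2}). \tag{11}$$

*Proof:* For $0<\alpha<\pi/2$ and real $\xi$,
$$\operatorname{Re}\cot(\alpha+i\xi)=\frac{\sin\alpha\cos\alpha}{\sin^2\alpha+\sinh^2\xi}\le\frac{\alpha}{\alpha^2+\xi^2}=\operatorname{Re}\frac1{\alpha+i\xi}, \tag{12}$$
because $\sin\alpha\cos\alpha\le\alpha\le\tan\alpha$. On the line $\operatorname{Re}w=1/L$, the integrand in (6) is therefore bounded by
$$C\exp\Big(-\frac{r-\gamma^2}{4L|w|^2}-(\operatorname{Im}w)^2\Big).$$
The inequality $e^{-u}\le\min(1,1/u)$ gives (10).

For (11), integrate along $w=(2/\pi)(\theta+i\xi)$. Put $k=\cot\theta$ and $T=\tanh\xi$. The addition formula for the cotangent gives
$$\Delta(\xi):=F_\gamma(w)-\Psi(\gamma)=\frac L\pi\Big[-\frac{kT^2}{1+k^2T^2}+i\Big(\xi-\frac T{1+k^2T^2}\Big)\Big].$$
Substitute $\xi=u/\sqrt{Lk}$. Then
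$$\max(|\xi|,k|\xi|)\le\frac{|u|}{\sqrt\Omega},\qquad |\operatorname{Im}\Delta|\le\frac{L|\xi|^3}{\sin^2\theta}=\frac{|u|^3}{\sqrt\Omega}.$$

Consider any sequence of admissible parameters with $L\to\infty$. Passing to a subsequence, assume that $\theta$ converges. For fixed $u$, we have $\Delta\to-u^2/\pi$, and $w^2$ tends to a nonnegative constant independent of $u$. Also $r/w\to0$ uniformly, since $\theta\ge1/L$.

The range $|\xi|\le\sin\theta$ contains $|u|\le\sqrt\Omega$. In this range, $k|T|\le1$ and $T^2\ge\xi^2/2$, so $\operatorname{Re}\Delta\le-u^2/(4\pi)$. By dominated convergence, the range contributes at least $c/\sqrt{Lk}\ge c/L$ to $e^{-\Psi(\gamma)/2}\psi(r)$.

Outside this range, $\operatorname{Re}\Delta\le-\Omega/(4\pi)$, because $\operatorname{Re}\Delta$ decreases with $|\xi|$. That part contributes $O(e^{-\Omega/(8\pi)})=O(L^{-2})$. This proves (11). ∎

*Proof of the upper bound in Theorem 1:* First let $b$ be known and let Lemma 2 apply. Take the factor $CL^4e^{-\Psi(\gamma)}$ in the definition (6) of $\varphi$. We check the conditions of Lemma 1.

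- By (11), $\varphi\ge1$ for $|x|^2\le a^2+L^{-2}/2$. So we may take $h=cL^{-2}$.
- If $|x|\ge b$ and $t\le a^2$, then $|x|^2-t\ge\gamma^2$. So (10) gives $\beta\le L^Ce^{-\Psi(\gamma)}$.
- Take $\delta=1/L$ and $w_0=1+\delta$. On this line, $\operatorname{Re}\cot(\pi w/2)\le0$, so $|e^{F_\gamma/2}|\le CN^{1/4}$. Hence $\psi(|x|^2-t)$ is a mixture of the functions $e^{-\tau|x|^2/4}$, with $\tau=1/w\in D_\delta$, and the mixing measure has norm $\|\cdot\|_*\le CN^{1/4}$. Its square has the form (4) with rates $(\tau_1+\tau_2)/2\in D_\delta$. Thus $\|\mu\|_*\le L^Ce^{-\Psi(\gamma)}\sqrt N$.

Lemma 1 now gives $\mathbf E|\hat\sigma^2-\sigma^2|\le L^Ce^{-\Psi(\gamma)}$.

Suppose that Lemma 2 does not apply. If $\gamma\le\gamma_c/\sqrt2$, then $\Psi(\gamma)=O(\ln L)$, and the estimate $0$ suffices. Otherwise, decrease $b$ until $\theta\in(\pi/4,\pi/2)$ and $\Omega=60\ln L$. Assumption A remains true. By (2), the new value of $\Psi$ is $L/2-O(L\cos^3\theta)=L/2-O(\ln L)$, while the old one is at most $L/2$. So the bound holds again.

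Finally, let $b$ be unknown. Form the estimates $\hat\sigma_j^2$ for the gaps $\gamma_j=j/L$, $0\le j\le L^{3/2}$, and put $e_j=L^Ce^{-\Psi(\gamma_j)}$ with $C$ large. By (7) and (8), with probability at least $1-1/N$, we have $\hat\sigma_j^2\ge\sigma^2-e_j$ for all $j$, and $\hat\sigma_j^2\le\sigma^2+e_j$ whenever $\gamma_j\le\gamma$. On this event,
$$0\le\min_j(\hat\sigma_j^2+e_j)-\sigma^2\le2\min_{\gamma_j\le\gamma}e_j .$$
The function $\Psi$ is $\sqrt L$-Lipschitz and constant beyond $\gamma_c$. Hence this minimum over $j$, clipped to $[0,1]$, attains the upper bound in (1). ∎

*Proof of Theorem 2:* The lower bound is the usual two-point bound [13, Ch. 2] for $\mathbf x=0$ and the variances $1$ and $1-c/\sqrt N$. It holds for every $b$.

For the upper bound, assume $\vartheta\le1$. Put $\delta=\vartheta/2$, $L'=(1+\vartheta)L/(1+\delta)$, and $\Lambda=L^{3/4}$. Replace (6) by $\varphi(x)=C\psi(|x|^2)^2$, where
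$$\psi(r)=\frac{\sqrt\Lambda}{2\pi i}\int_{\operatorname{Re}w=1}\exp\Big(\frac{F^*(w)}2-\frac r{4(1+\delta)w}+\Lambda(w-1)^2\Big)dw,$$
$$F^*(w)=\frac{L'(w-1)}2+\frac{L'}\pi\cot\frac{\pi w}2 .$$
On $w=1+i\xi$, the function $F^*$ is purely imaginary and is $O(L|\xi|^3)$. Therefore $\|\mu\|_*\le C$. Since $L\Lambda^{-3/2}\to0$, we also have $\psi(r)\to e^{-r/(4+4\delta)}/(2\sqrt\pi)$ uniformly for bounded $r$. So we may take $h=1$.

Now move the contour to $\operatorname{Re}w=1/L$ and use (12) as in the proof of (10). For $r\ge4(1+\delta)L'/\pi^2=(1+\vartheta)\gamma_c^2$, this gives
$$r\psi(r)^2\le L^Ce^{2\Lambda-L'/2}=o(N^{-1/2}).$$
Since $b\ge\gamma$, we get $\beta=o(N^{-1/2})$. Lemma 1 completes the proof. ∎

## APPENDIX B: PROOF OF THE LOWER BOUND

We build two random images with different noise levels that cannot be told apart. Obtaining such pairs from convex duality and a maximum principle follows the approach of [14], [15]. The main step here is the change of variable in Lemma 3.

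In Lemmas 3 and 4, $0<a'<b'\le\gamma_c$, the number $a'$ is bounded above and away from zero, and $\gamma'=\sqrt{b'^2-a'^2}$.

**Lemma 3:** Let $f$ be an even entire function such that $|f(x)|\le1$ for real $|x|\ge b'$, and
$$|f(z)|\le C(1+|z|)\,e^{L/2+(\operatorname{Im}z)^2/2},\qquad z\in\mathbb C. \tag{13}$$
Then $|f(x)|\le C\sqrt L\,e^{\Psi(\gamma')}$ for all real $|x|\ge a'$.

*Proof:* Write $F=F_{b'}$ and $\zeta=\pi w/2$, and define
$$r(w)=-2w^2F'(w)=b'^2(\zeta\cot\zeta)^2-(L-\pi^2b'^2/4)w^2,$$
$$J(w)=(wF(w))'=F(w)-\frac{r(w)}{2w}.$$
Both functions are holomorphic on the closed strip $0\le\operatorname{Re}w\le1$. Since $f$ is even, so is
$$\tilde f(w)=f\big(\sqrt{r(w)}\big)\,e^{-J(w)}/(1+w).$$

On $\operatorname{Re}w=0$, we have $\zeta\cot\zeta\ge1$ and $w^2\le0$, so $r(w)\ge b'^2$. Also $J$ is purely imaginary there. Thus $|\tilde f|\le1$.

On $w=1+i\xi$, the number $2F'(w)=L-\pi^2b'^2/(4\cosh^2(\pi\xi/2))$ lies in $[0,L]$. Hence
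$$(\operatorname{Im}\sqrt r)^2=2F'(w),\qquad |\sqrt r|\le\sqrt L\,|w|,\qquad \operatorname{Re}J=L/2+F'(w).$$
By (13), $|\tilde f|\le C\sqrt L$ on this line. Inside the strip, $\tilde f$ grows at most like $\exp(O(|w|^2))$. The Phragmén–Lindelöf theorem gives $|\tilde f|\le C\sqrt L$ throughout.

On $[0,1]$, the function $r$ decreases from $b'^2$ to a nonpositive value. For $a'\le x<b'$, choose $w\in(0,1)$ with $r(w)=x^2$. The function $u\mapsto F(u)-x^2/(2u)$ has derivative $(x^2-r(u))/(2u^2)$. Its minimum on $(0,1]$ is therefore attained at $w$ and equals $J(w)$. This function is at most $F_{\gamma'}(u)$, because $x\ge a'$ and $1/(2u)\ge(\pi/4)\cot(\pi u/2)$. By (3), $J(w)\le\Psi(\gamma')$, which proves the claim. ∎

Fix $\omega\in(0,1)$. Let $P$ be the probability measure with mass $(1-\omega)/2$ at each of $\pm a'$ and density $\omega a'/(2t^2)$ on $|t|>a'$. Let $n$ be the standard normal density on $\mathbb R$, and put $q=P*n$. Then $q(t)\ge c/(1+t^2)$. Below, $\|\cdot\|_1$ is the total variation norm.

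**Lemma 4:** Let $K=C\sqrt L\,e^{\Psi(\gamma')}$ with $C$ large. There is a finitely supported signed measure $\nu$ on $\{|t|\ge b'\}$ such that
$$\|\nu\|_1\le K,\qquad \|q-\nu*n\|_{L^2(1/q)}\le2K/\sqrt N .$$

*Proof:* Suppose not. The functions $\nu*n$ with $\|\nu\|_1\le K$ form a convex set. Separating $q$ from this set gives a real function $g$ with $\int g^2q\le N$ such that $f=g*n$ satisfies
$$\int f\,dP>K(1+f_*),\qquad f_*=\sup_{|t|\ge b'}|f(t)|. \tag{14}$$
By symmetry, we may replace $g$ by its even part. The function $f$ is entire, and the Cauchy–Schwarz inequality gives
$$|f(x+iy)|\le e^{y^2/2}\sqrt N\Big(\int\frac{n(t-x)^2}{q(t)}dt\Big)^{1/2}\le C(1+|x|)\sqrt N\,e^{y^2/2}.$$
Lemma 3 therefore applies to $f/(1+f_*)$. It gives $|f|\le K(1+f_*)$ on the support of $P$, which contradicts (14). ∎

In a Euclidean space of fixed dimension, let $n_v$ be the density of $\mathcal N(0,(1+v)I)$. Put $v_*=L^{-6}$ and $k=\lceil L\rceil$.

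**Lemma 5:** For $0<\varepsilon\le v_*/k^2$, there is a finitely supported signed measure $\alpha$ on $[0,v_*]$, of total mass zero, such that $\|\alpha\|_1\le3k^2\varepsilon/v_*$. Moreover, $n_\alpha=\int n_v\,\alpha(dv)$ satisfies, in the norm of $L^2(1/n_0)$,
$$\|n_\alpha\|\le C\|\alpha\|_1,\qquad \|n_0-n_{-\varepsilon}-n_\alpha\|\le C/N .$$

*Proof:* Take the nodes $v_j=v_*(1-\cos(\pi j/k))/2$, $j=0,\dots,k$. Let $\ell_j$ be the values at $-\varepsilon$ of their Lagrange basis polynomials, and put $\alpha=\delta_0-\sum_j\ell_j\delta_{v_j}$, where $\delta_v$ is the unit mass at $v$. We have $\sum_j\ell_j=1$, $\ell_0\ge1$, and $\operatorname{sign}\ell_j=(-1)^j$. Interpolating the Chebyshev polynomial $T_k(1-2v/v_*)$ gives
$$\|\alpha\|_1=\sum_j(-1)^j\ell_j-1=T_k(1+2\varepsilon/v_*)-1\le\cosh\big(2k\sqrt{\varepsilon/v_*}\big)-1\le3k^2\varepsilon/v_*.$$

The map $v\mapsto n_v\in L^2(1/n_0)$ is holomorphic for complex $|v|<1$, since $\operatorname{Re}(1+v)^{-1}>1/2$ there. It is bounded for $|v|\le1/2$, which gives the bound on $\|n_\alpha\|$. On $|v|\le v_*$, it differs from its Taylor polynomial of degree $k$ by at most $C(2v_*)^k\le C/N$. Finally,
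$$n_0-n_{-\varepsilon}-n_\alpha=\sum_j\ell_jn_{v_j}-n_{-\varepsilon}.$$
The right side annihilates polynomials of degree $k$ in $v$, and $\sum_j|\ell_j|\le4$. ∎

*Proof of the lower bound in Theorem 1:*

*1) Cells.* Tile the image with cells of a fixed size $K_1\times K_2$, where $K_j\ge M_j$, cropping at the border. Choose the size so that
$$p_*=\frac{(K_1-M_1+1)(K_2-M_2+1)}{K_1K_2}>p .$$
The fraction of blocks that lie inside a cell tends to $p_*$. Let $e$ be the horizontal linear ramp on a cell, with mean zero and norm one. All blocks of $e$ have the same contrast, which we denote by $1/\rho\le1$. If $p<1/M$, take $K_j=M_j$, so that $\rho=1$. Let $V$ contain the constant block and the ramp block, which is possible because $M-m\ge2$.

Put $h=L^{-2}$, $a'=\rho(a-h)$, and $b'=\rho(b+h)$. If $b'>\gamma_c$, then $\rho^2\gamma^2\ge\gamma_c^2-C$ and $\Psi(\rho\gamma)\ge L/2-C$. In that case, the bound $R\ge c/\sqrt N$ suffices. Otherwise, $\gamma'^2=\rho^2(\gamma^2+2h(a+b))$ with $b\le\sqrt L$, and the Lipschitz property of $\Psi$ gives
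$$\Psi(\gamma')\le\Psi(\rho\gamma)+1. \tag{15}$$

*2) Two hypotheses.* Fix $\omega$ so that $(1-\omega)p_*>p$. Take $\nu$ and $K$ from Lemma 4. Put $\varepsilon=c_0v_*/(k^2K)$ with $c_0$ small, and take $\alpha$ from Lemma 5 in the space $e^\perp$. Let $\nu\otimes\alpha=\Gamma_+-\Gamma_-$ be the Jordan decomposition. Since $\alpha$ has total mass zero, the two parts have the same mass $g_0\le3c_0/2$.

Let $Z$ and $Z'$ be standard normal in $\mathbb R$ and $e^\perp$. Generate the noise-free cells independently. A cell is of the first type with probability $1/(1+g_0)$, and of the second type otherwise.

| Hypothesis | $\sigma^2$ | First type, $t\sim P$ | Second type |
|---|---|---|---|
| 1 | $1$ | $te$ | $te+\sqrt v\,Z'$, with $(t,v)\sim\Gamma_-/g_0$ |
| 0 | $1-\varepsilon$ | $(t+\sqrt\varepsilon Z)e$ | $(t+\sqrt\varepsilon Z)e+\sqrt{v+\varepsilon}\,Z'$, with $(t,v)\sim\Gamma_+/g_0$ |

Under both hypotheses, add the same large constant to every second cell, in a checkerboard pattern.

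*3) Assumption A holds with probability $1-o(1)$.* If the added constant is large enough, then with probability $1-o(1)$, every block that meets two cells has contrast at least $b$. Also with probability $1-o(1)$, every cell differs from its $te$ (apart from that constant) by at most $C\sqrt{v_*L}\le h$ in norm.

Blocks inside cells of the second type then have contrast at least $b'/\rho-h=b$. Blocks inside cells of the first type lie in $V$, and have contrast at most $a$ if $t=\pm a'$. The fraction of blocks of this last kind tends to $p_*(1-\omega)/(1+g_0)$, which exceeds $p$ for small $c_0$.

*4) The hypotheses are indistinguishable.* Remove the known checkerboard. Let $q_0,q_1$ be the densities of a noisy cell on $\mathbb Re\oplus e^\perp$. By construction, $(1+g_0)q_1\ge q\otimes n_0$, and
$$\begin{aligned}(1+g_0)(q_1-q_0)&=q\otimes(n_0-n_{-\varepsilon})-(\nu*n)\otimes n_\alpha\\&=(q-\nu*n)\otimes n_\alpha+q\otimes(n_0-n_{-\varepsilon}-n_\alpha).\end{aligned}$$
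Since $K\|\alpha\|_1\le3c_0$, Lemmas 4 and 5 give
$$\int\frac{(q_1-q_0)^2}{q_1}\le\Big(\frac{Cc_0}{\sqrt N}+\frac CN\Big)^2 .$$
There are at most $CN$ cells. The $\chi^2$ divergence between the two laws of $\mathbf y$ is thus at most $e^{Cc_0^2+o(1)}-1$. For small $c_0$, their total variation distance is at most $1/2$.

Consequently, under one of the hypotheses, any estimator errs by at least $\varepsilon/2$ with probability at least $1/4$. Images that violate Assumption A account for only $o(1)$ of this probability. With (15), we obtain
$$R\ge\varepsilon/10\ge L^{-C}e^{-\Psi(\rho\gamma)}.\qquad∎$$

## REFERENCES

[1] S. Pyatykh, J. Hesser, and L. Zheng, "Image noise level estimation by principal component analysis," *IEEE Trans. Image Process.*, vol. 22, no. 2, pp. 687–699, 2013.

[2] X. Liu, M. Tanaka, and M. Okutomi, "Single-image noise level estimation for blind denoising," *IEEE Trans. Image Process.*, vol. 22, no. 12, pp. 5226–5237, 2013.

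[3] G. Chen, F. Zhu, and P. A. Heng, "An efficient statistical method for image noise level estimation," in *Proc. IEEE Int. Conf. Comput. Vis.*, 2015, pp. 477–485.

[4] M. Colom and A. Buades, "Analysis and extension of the PCA method, estimating a noise curve from a single image," *Image Process. On Line*, vol. 6, pp. 365–390, 2016.

[5] C. Butucea and C. Matias, "Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model," *Bernoulli*, vol. 11, no. 2, pp. 309–340, 2005.

[6] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, no. 1, pp. 100–145, 2010.

[7] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, no. 3, 2021.

[8] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

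[9] Z. Shen, "A statistical theory for blind denoising: Minimax estimation of the noise level from a single sample," arXiv:2609.33008, 2026.

[10] J. F. Kaiser and R. W. Schafer, "On the use of the $I_0$-sinh window for spectrum analysis," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, no. 1, pp. 105–107, 1980.

[11] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Ann. Statist.*, vol. 17, no. 2, pp. 722–740, 1989.

[12] E. Carneiro, F. Littmann, and J. D. Vaaler, "Gaussian subordination for the Beurling–Selberg extremal problem," arXiv:1008.4969, 2010.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[14] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, no. 2, pp. 633–667, 1991.

[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.
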